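# THE COST OF AN INEXACT NEWTON STEP FOR STRONGLY REGULAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a strongly regular solution of the variational inequality $f(x)+N_C(x)\ni0$, the inexact Newton method of Dontchev and Rockafellar is surely executable: an admissible next iterate always exists. We ask whether one can be found with a number of projections onto $C$ that is polynomial in the dimension $n$ and in the logarithm of the regularity constant $\lambda$. For closed convex sets known only through projections, the answer is no, even when $f$ is affine and known, $\|Df\|\le2$, the boundary of $C$ is smooth, and randomization is allowed. One step with forcing term $1/4$ can require $2^{\Omega(n)}$ projections while $\log\lambda=O(n\log n)$. In each fixed dimension $n\ge7$, it can require $\Omega((\log\lambda)^{\lfloor(n-4)/3\rfloor})$ projections as $\lambda\to\infty$. We also show that polynomially many projections suffice, other computations not being counted, when the increments of the normal map are governed by a known compact convex set of nonsingular matrices.

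**Key Words.** Inexact Newton method, variational inequality, strong metric regularity, oracle complexity, lower bound.

**AMS Subject Classification.** 49J53, 65K15, 68Q17, 90C33, 90C60.

## 1 Introduction

This paper concerns the variational inequality

$$f(x)+N_C(x)\ni0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $N_C$ is the normal cone mapping of a nonempty closed convex set $C$. Its solutions are the zeros of the residual $\varphi(x)=x-P_C(x-f(x))$, where $P_C$ is the Euclidean projection. An *inexact Newton step* from $x_k$, with forcing term $\eta_k\in(0,1)$, is any point $x_{k+1}$ such that

$$d\big(0,\ f(x_k)+Df(x_k)(x_{k+1}-x_k)+N_C(x_{k+1})\big)\le\eta_k\|\varphi(x_k)\|. \tag{2}$$

For $C=\mathbb R^n$ this is the rule of Dembo, Eisenstat and Steihaug [3].

Dontchev and Rockafellar [5, Theorem 3.3] studied such iterations near a solution where $f+N_C$ is strongly metrically regular, a property that goes back to Robinson [12]. They proved that, for small enough forcing terms, the method is *surely executable* and converges. For polyhedral $C$ they singled out the quadratically convergent version with $\eta_k$ proportional to $\|\varphi(x_k)\|$, and left its implementation open.

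Sure executability says that a step exists. For equations, linear algebra then finds it. In (2), however, the set $C$ has not been linearized. Suppose that the linearization of $f$ is known exactly and that $C$ is accessed through $P_C$, the operation already used to evaluate the right side of (2). *Does strong regularity with constant $\lambda$ allow a step to be found with a number of projections polynomial in $n$ and $\log\lambda$?*

Several results make a positive answer plausible. The ellipsoid method has this kind of complexity for strongly monotone problems, see Lüthi [11]. Anagnostides, Farina, Sandholm and Zhang [1] obtained a polynomial algorithm under the weaker Minty condition. Fixed points of contractions can be approximated with polynomially many evaluations in the maximum norm, by Chen, Li and Yannakakis [2], and in every $\ell_p$ norm, by Haslebacher, Lill, Schnider and Weber [8].

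The known lower bounds do not settle the question. The exponential bounds of Hirsch, Papadimitriou and Vavasis [9] for fixed points, and of Hubáček and Yogev [10] for continuous local search, do not require the perturbed problems to be uniquely and stably solvable. Unique sink orientations, the combinatorial model of complementarity problems with a P-matrix, do have such a uniqueness structure. But for them the bound of Schurr and Szabó [13] is only almost quadratic.

We show that the answer is negative. For $n\ge7$ and $\lambda\ge n^{cn}$, where $c$ is an absolute constant, a step with forcing term $1/4$ can require

$$\frac12\left(\frac13\left\lfloor\frac{\log\lambda}{cn\log n}\right\rfloor\right)^{\lfloor(n-4)/3\rfloor}-1 \tag{3}$$

projections, even for a randomized algorithm that need only succeed with probability $1/2$. The bound is exponential in $n$ already for $\log\lambda=O(n\log n)$. It also excludes every estimate $a(n)(\log\lambda)^b$ with $b$ independent of $n$. In our examples $f$ is affine and $\|Df\|\le2$. Every right side in the unit ball yields exactly one solution, and the starting point is within any prescribed distance of the solution of (1). The sets have smooth boundaries and are not polyhedral.

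The main difficulty is that information can be hidden only in a convex set, and thus in a gradient, while unique solvability has to survive all small perturbations. We first construct a diffeomorphism that is hard to invert. We then embed it, using nested cutoffs, in an invertible sum of a known affine mapping and a gradient. The first construction is related to an idea of Dodis and Puniya [4] in discrete cryptography: a long composition of shears can remain hard to invert when its intermediate values are public.

We also give a condition under which polynomially many projections do suffice. Its proof adapts the topological choice of query points in [2] and [8].

Section 2 contains the definitions and the constructions. The lower and upper bounds are proved in Section 3. Section 4 applies them to the method of [5], to other inner solvers, to subdifferential mappings, and to products of convex sets.

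## 2 Background and technical results

Norms are Euclidean, $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$, and $d(x,S)$ is the distance from $x$ to $S$, with $d(x,\emptyset)=\infty$. Since $x=P_C(x+v)$ for $v\in N_C(x)$, and $P_C$ is nonexpansive,

$$\|\varphi(x)\|\le d(0,f(x)+N_C(x)). \tag{4}$$

**Definition 2.1 (regular pair).** *The pair $(f,C)$ is regular with constant $\lambda$ if $(f+N_C)^{-1}$ is single-valued and Lipschitz continuous with constant $\lambda$ on $\mathbb B_1(0)$.*

This implies strong metric regularity at the solution of (1), see [6]. It asks more, since no localization in $x$ is permitted.

**Definition 2.2 (projection algorithm).** *An algorithm with $T$ projections is given $f$. It evaluates $P_C$ at no more than $T$ points and then outputs a point. Each of these points may depend on the previous answers and, measurably, on a random seed. All other computation is free.*

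We begin with a search problem in $\mathbb R^{m+1}$. It has $m$ levels, and solving one level will amount to solving the next level about $\ell$ times. Fix positive integers $m$ and $\ell$, and put

$$a_i=(100m)^i,\qquad \Lambda=24\,\ell m^3(200m)^\ell,\qquad \varrho_j(u,u')=\max_{h<j}\Lambda^{j-h}|u_h-u_h'|.$$

Here $0\le i\le\ell$, $1\le j\le m+1$, and $\varrho_1=0$. Thus

$$\varrho_{j+1}(u,u')=\Lambda\max\{\varrho_j(u,u'),\,|u_j-u_j'|\}.$$

Take a $C^\infty$ function $\omega:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac1{2m},1-\frac1{2m}]$, with $|\omega'|\le3m$ and $|\omega''|=O(m^2)$. The *bumps of level* $j$, for $2\le j\le m$, are the functions

$$u\mapsto\prod_{h<j}\omega\big(\Lambda^{j-h}u_h-\alpha_h-q/m\big),\qquad \alpha\in\mathbb Z^{j-1},\quad q=0,\dots,m-1.$$

Level $1$ has one bump, the constant $1$. The support of a bump of level $j$ has $\varrho_j$-diameter at most $1$. At any point, at most one bump is nonzero for each $q$. Moreover, some bump equals $1$ there, because each of the $j-1<m$ coordinates rules out at most one value of $q$.

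For $1\le j\le m$ and $1\le i\le\ell$, let $s_{ji}$ be the sum of the bumps of level $j$, each multiplied by a random sign. All signs, for all $j$ and $i$, are independent and uniform on $\{-1,1\}$. Whatever the signs are,

$$|s_{ji}|\le m,\qquad |s_{ji}(u)-s_{ji}(u')|\le3m^3\varrho_j(u,u'). \tag{5}$$

Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\zeta'|\le2$. Put $\zeta_i(t)=a_i\zeta(t/(40ma_i))$, so that $|\zeta_i'|\le1/(20m)$. Define

$$\tau_{j\ell}(u)=u_j,\qquad \tau_{j,i-1}=\tau_{ji}-\zeta_i(\tau_{ji})\,s_{ji}\quad\text{for } i=\ell,\dots,1. \tag{6}$$

By (5), each step in (6) at most doubles the difference of the values at $u$ and $u'$ and adds at most $3m^3a_\ell\,\varrho_j(u,u')$. The choice of $\Lambda$ therefore gives

$$|\tau_{ji}(u)-\tau_{ji}(u')|\le\frac{\varrho_{j+1}(u,u')}{6\ell}. \tag{7}$$

Starting from $Z_{m+1}=\mathbb R^{m+1}$, define for $j=m,\dots,1$ the sets

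$$E_{ji}=\{u\in Z_{j+1}\mid |\tau_{ji}(u)|\le90ma_i\},\qquad Z_j=E_{j0}.$$

Since $|\tau_{ji}-\tau_{j,i-1}|\le ma_i$, we have

$$Z_j\subset E_{j1}\subset\dots\subset E_{j\ell}\subset Z_{j+1}. \tag{8}$$

The search problem is to find a point of $Z_1$. A *query* at $u$ is answered with the list of pairs $(j,i)$, $i\ge1$, such that $u\in E_{ji}$. For each listed pair, the answer also reveals the signs in $s_{ji}$ of all bumps whose supports meet $\{u'\mid\varrho_j(u,u')\le1\}$.

Changing signs that are not revealed does not change the answer. To see this, run through (6) for $j=m,\dots,1$. As long as $u\in Z_{j+1}$, the value $s_{ji}(u)$ matters only if $u\in E_{ji}$. Once $u\notin Z_{j+1}$, no further pair is listed.

**Theorem 2.3 (nested search).** *For any deterministic adaptive strategy making $T$ queries, the probability that some query belongs to $Z_1$ is at most $T(3/\ell)^m$.*

**Proof.** Let the queries be $u^1,\dots,u^T$. Let $X_j$ be the largest size of a collection of queries in $Z_j$ whose mutual $\varrho_j$-distances are at least $6\ell$. Then $X_{m+1}\le T$, and $X_1$ is the indicator of success. It suffices to prove that

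$$\ell\,\mathbb EX_j\le3\,\mathbb EX_{j+1}\quad\text{for } j=1,\dots,m. \tag{9}$$

Fix $j$. Call a pair $(t,i)$ with $i\ge1$ *fresh* if $u^t\in E_{ji}$ and every earlier query in $E_{ji}$ has $\varrho_j$-distance greater than $2$ from $u^t$. Call it a *miss* if it is fresh and $|\tau_{j,i-1}(u^t)|\ge a_i$. Let $F$ count the fresh pairs and $F'$ the misses.

First we show that $\mathbb EF\le2\,\mathbb EF'$. Suppose $(t,i)$ is fresh. In a fixed enumeration, take the first bump of level $j$ that equals $1$ at $u^t$. Its sign in $s_{ji}$ has not been revealed by an earlier query. Reversing that sign changes neither $u^1,\dots,u^t$ nor the set $E_{ji}$, which does not depend on $s_{ji}$. The reversal is therefore a measure-preserving involution of the event that $(t,i)$ is fresh.

If $|\tau_{ji}(u^t)|>40ma_i$, both choices of the sign give a miss. Otherwise the two values of $\tau_{j,i-1}(u^t)$ differ by $2a_i$, and at least one gives a miss. Summing over $(t,i)$ proves the claim.

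Next, $F'\le X_{j+1}$. The queries of all misses lie in $Z_{j+1}$, so we need only check their separation. Two misses with the same $i$ have $\varrho_j$-distance greater than $2$, and hence $\varrho_{j+1}$-distance greater than $6\ell$. For misses $(t,i)$ and $(t',i')$ with $i'<i$, we have from (8)

$$|\tau_{j,i-1}(u^{t'})|\le0.9\,a_i,\qquad |\tau_{j,i-1}(u^t)|\ge a_i.$$

These values differ by more than $1$, and (7) gives the required separation.

Finally, we show that

$$\ell X_j\le F+X_{j+1}. \tag{10}$$

Take a collection realizing $X_j$ and a member $u$ of it. For each $i=1,\dots,\ell$ we have $u\in E_{ji}$. Starting at $u$, pass repeatedly to an earlier query in $E_{ji}$ within $\varrho_j$-distance $2$, until this is no longer possible. The resulting chain ends in a fresh pair with second component $i$.

If all $\ell$ chains stay at $\varrho_j$-distance less than $3\ell$ from $u$, assign their $\ell$ fresh pairs to $u$. No pair is assigned to two members of the collection.

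Otherwise, one chain reaches distance at least $3\ell$. Its steps have length at most $2$, so for each $q=0,\dots,\ell-1$ it contains a query whose distance from $u$ lies in $[3q,3q+2]$. Assign these $\ell$ queries to $u$. All queries assigned in this second way, over the whole collection, lie in $Z_{j+1}$ and have mutual $\varrho_j$-distances at least $1$. Their mutual $\varrho_{j+1}$-distances are then at least $\Lambda\ge6\ell$, so there are at most $X_{j+1}$ of them.

This proves (10). Together with $\mathbb EF\le2\,\mathbb EX_{j+1}$, it gives (9). $\square$

We now turn the search problem into the inversion of a diffeomorphism. A quantity will be called *moderate* if it is bounded by $\Lambda^{cm}$ for an absolute constant $c$, uniformly in the signs and in the point of evaluation. For $y\in\mathbb R^{m+1}$, write $y_{>j}=(y_{j+1},\dots,y_{m+1})$.

Number the $M=m\ell$ pairs $(j,i)$ by $p=1,\dots,M$ in the order

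$$(m,\ell),\dots,(m,1),\ (m-1,\ell),\dots,(1,1).$$

Put $\rho_p=1+(M+1-p)/M$, so that $\rho_1=2$ and $\rho_{M+1}=1$. Choose $C^\infty$ functions $\chi_p:\mathbb R\to[0,1]$ with

$$\chi_p(t)=1\ \text{ for } t\le\rho_{p+1},\qquad \chi_p(t)=0\ \text{ for } t\ge\rho_p-\tfrac1{2M},$$

and with $|\chi_p'|\le4M$ and $|\chi_p''|=O(M^2)$. For the pair $(j,i)$ with number $p$, define

$$\theta_p(y)=\chi_p(\|y_{>j}\|^2)\,\zeta_i(y_j)\,s_{ji}(y).$$

This function and its first two derivatives are moderate. More precisely, (5) gives

$$|\partial_j\theta_p|\le\tfrac1{20},\qquad |\partial_h\theta_p|\le\Lambda\ \ (h>j),\qquad |\partial_h\theta_p|\le\Lambda^{2(j-h)}\ \ (h<j). \tag{11}$$

With $e_j$ denoting the coordinate vectors, set

$$G_0(u)=u+2e_{m+1},\qquad \Theta_p=\theta_p\circ G_{p-1},\qquad G_p=G_{p-1}-\Theta_pe_j. \tag{12}$$

The coordinates are thus modified in the order $m,\dots,1$. While coordinate $j$ is being modified, those below it still have their initial values and those above it have their final values. The last coordinate is always $u_{m+1}+2$, so every $\Theta_p$ vanishes near $u=0$.

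**Lemma 2.4 (hidden diffeomorphism).** *The mappings in (12) have the following properties.*

*(i) Each $G_p$ is a diffeomorphism of $\mathbb R^{m+1}$. Its first two derivatives and the Lipschitz constant of its inverse are moderate.*

*(ii) If $\|G_M(u)\|\le1$, then $u\in Z_1$.*

*(iii) There is $\delta\in(0,1]$, independent of the signs and with $1/\delta$ moderate, such that the answer to a query at $u$ determines all the functions $\Theta_p$ on $\mathbb B_\delta(u)$.*

**Proof of (i).** By the first inequality in (11), $y\mapsto y-\theta_p(y)e_j$ is a diffeomorphism. Hence so is $G_p$.

Let $L_j$ be the supremum of the norms of the gradients of the $j$th components of $G_0,\dots,G_M$. Then $L_{m+1}=1$. Each of the $\ell$ modifications of coordinate $j$ at most doubles the norm of its gradient and adds at most $m\Lambda^{2m}+m\Lambda\max_{h>j}L_h$. Consequently,

$$L_j\le\Lambda^{2m+1}+\Lambda^2\max_{h>j}L_h,$$

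and all $L_j$ are moderate. The second derivatives satisfy the same recursion with a different moderate additive term, which comes from $\|\nabla^2\theta_p\|\,\|DG_{p-1}\|^2$. They too are moderate.

For the inverse, let $y=G_p(u)$ and $y'=G_p(u')$. Undoing the at most $\ell$ modifications of coordinate $j$ and using (11), we obtain

$$|u_j-u_j'|\le\Lambda^2\|y-y'\|+\Lambda\sum_{h<j}\Lambda^{2(j-h)}|u_h-u_h'|.$$

Induction on $j$ gives $\Lambda^{-2j}|u_j-u_j'|\le(1+\Lambda)^{j-1}\|y-y'\|$.

**Proof of (ii).** If $\|G_M(u)\|\le1$, the argument of every $\chi_p$ in (12) is at most $1$. All these factors then equal $1$, and (12) reduces to (6). Thus $\tau_{j0}(u)$ is the $j$th component of $G_M(u)$ for every $j\le m$, and $u\in Z_1$.

**Proof of (iii).** By (i), we can choose $\delta\le\Lambda^{-m}$, with $1/\delta$ moderate, so that

$$\|G_p(u')-G_p(u)\|\le\tfrac1{8M}\quad\text{for all } p \text{ whenever }\|u'-u\|\le\delta.$$

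Let $(j,i)$ have number $p$, and put $y=G_{p-1}(u)$. If $\|y_{>j}\|^2\le\rho_p$, then all the factors $\chi_{p'}$ with $p'<p$ equal $1$. In that case $u\in Z_{j+1}$ and $y_j=\tau_{ji}(u)$.

It follows that if $u\notin E_{ji}$, then $\|y_{>j}\|^2>\rho_p$ or $|y_j|>90ma_i$. Either inequality makes $\theta_p$ vanish on $\mathbb B_{1/(8M)}(y)$, so $\Theta_p$ vanishes on $\mathbb B_\delta(u)$.

If $u\in E_{ji}$, the answer determines $s_{ji}$ on $\mathbb B_\delta(u)$. Since $s_{ji}\circ G_{p-1}=s_{ji}$, it then determines $\Theta_p$ on that ball once $G_{p-1}$ is known there. Induction on $p$ completes the proof. $\square$

The mapping $G_M$ need not be a gradient. It is the partial gradient in $w$ of $\langle w,G_M(u)\rangle$, but that function has unbounded second derivatives. The next lemma cuts off its nonlinear terms one at a time, so that invertibility is kept for every $w$.

Write $z=(u,w,v)\in\mathbb R^{3(m+1)}$, and put

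$$Bz=(v,\,u,\,3^Mw),\qquad b=(0,\,2e_{m+1},\,0).$$

**Lemma 2.5 (gradient form).** *For every choice of signs there is a $C^\infty$ function $\psi$, vanishing near $0$, such that $\psi$ and $\Psi(z)=Bz+b+\nabla\psi(z)$ have the following properties.*

*(i) The function $\psi$ and its first two derivatives are moderate.*

*(ii) The mapping $\Psi$ is bijective, and its inverse has a moderate Lipschitz constant.*

*(iii) If $\|\Psi(u,w,v)\|\le1$, then $u\in Z_1$.*

*(iv) The answer to a query at $u$ determines $\psi$ on $\mathbb B_\delta((u,w,v))$ for all $w$ and $v$.*

**Proof.** Let $\varepsilon_{ph}=3^{-p}(16m\Lambda)^h$. For the pair $(j,i)$ with number $p$, put

$$\beta_p(w)=w_j\prod_{h\ge j}\zeta(w_h/\varepsilon_{ph}),$$

and define

$$\psi(z)=-\sum_{p=1}^M\beta_p(w)\,\Theta_p(u).$$

The functions $\beta_p$ do not depend on the signs, and they and their first two derivatives are moderate. Thus $\psi$ vanishes near $0$, and Lemma 2.4 gives (i) and (iv). We have

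$$\Psi(z)=\big(v+\nabla_u\psi,\ \Gamma_w(u),\ 3^Mw\big),\qquad \Gamma_w(u)=G_0(u)-\sum_p\Theta_p(u)\nabla\beta_p(w).$$

If $\|w\|\le3^{-M}$, all the cutoffs equal $1$ near $w$, and $\Gamma_w=G_M$. Hence (iii) follows from Lemma 2.4(ii).

To prove (ii), fix $w$. If it lies in the support of no $\beta_p$, then $\Gamma_w=G_0$. Otherwise let $p$ be the largest index with $w\in\operatorname{supp}\beta_p$, and let $(j,i)$ be its pair. For $p'<p$ and $h\ge j$ we have

$$|w_h|\le2\varepsilon_{ph}<\varepsilon_{p'h}.$$

The function $\beta_{p'}$ involves only such coordinates, so all its cutoffs equal $1$ near $w$. Therefore

$$\Gamma_w=S\circ G_{p-1},\qquad\text{where } S(y)=y-\theta_p(y)\,\xi,\quad \xi=\nabla\beta_p(w).$$

Differentiating $\beta_p$ gives $\xi_h=0$ for $h<j$, $|\xi_j|\le5$, and

$$|\xi_h|\le\frac{4\varepsilon_{pj}}{\varepsilon_{ph}}\le\frac1{4m\Lambda}\quad\text{for } h>j.$$

By (11), $|\langle\nabla\theta_p,\xi\rangle|\le1/2$ everywhere. Hence $S$ maps every line parallel to $\xi$ bijectively onto itself, and

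$$(DS)^{-1}=I+\frac{\xi\,\nabla\theta_p^{\mathsf T}}{1-\langle\nabla\theta_p,\xi\rangle}$$

is moderate. Thus $\Gamma_w$ is bijective, and its inverse has a moderate Lipschitz constant, uniformly in $w$.

The equation $\Psi(z)=r$ can now be solved uniquely. Its third component gives $w$, its second gives $u$, and its first gives $v$, since $\psi$ does not depend on $v$. By (i), each of these three operations has a moderate Lipschitz constant. $\square$

## 3 Complexity of the inexact Newton step

For affine $f$, the left side of (2) is $d(0,f(x_{k+1})+N_C(x_{k+1}))$. By (4), a step from $0$ with forcing term at most $1/4$ must then produce a point $x$ with

$$d(0,f(x)+N_C(x))\le\tfrac14\,d(0,f(0)+N_C(0)). \tag{13}$$

Our main result concerns this weaker requirement.

**Theorem 3.1 (lower bound under strong regularity).** *There is an absolute constant $c$ with the following property. Let $n\ge7$, $m=\lfloor(n-4)/3\rfloor$, let $\ell$ be a positive integer, and let $\varepsilon>0$. Then there exist an affine mapping $f:\mathbb R^n\to\mathbb R^n$ with $\|Df\|\le2$ and a family $\mathcal C$ of closed convex sets, each containing $0$ and having a $C^\infty$ boundary, such that:*

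*(a) For every $C\in\mathcal C$, the pair $(f,C)$ is regular with constant $n^{cn\ell}$, and the solution of (1) lies in $\mathbb B_\varepsilon(0)$.*

*(b) For every algorithm with $T$ projections, there is $C\in\mathcal C$ on which its output satisfies (13) with probability at most $(T+1)(3/\ell)^m$.*

**Proof.** We may assume that $n=3m+4$. Any additional coordinates can be left unconstrained, with $f$ acting on them as the identity.

Let $\lambda_0\ge1$ be a moderate Lipschitz constant of $\Psi^{-1}$, valid for all signs. Put $\mu=\delta^2/25$. Choose $\gamma\in(0,3^{-M}]$, independent of the signs and with $1/\gamma$ moderate, such that

$$\gamma|\psi|\le\mu,\qquad \gamma\|\nabla\psi\|\le\mu,\qquad \gamma\|\nabla^2\psi\|\le\mu. \tag{14}$$

Set $\lambda_1=\lambda_0/\gamma$, $R=\max\{1,6\lambda_0/\varepsilon\}$ and $\sigma=1/(12\lambda_1R)$. The function

$$g(z)=\tfrac12\|z\|^2+\gamma\psi(z)$$

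is convex, its gradient has Lipschitz constant $2$, and $g(0)=0$, $\nabla g(0)=0$. For $x=(z,t)\in\mathbb R^{3m+3}\times\mathbb R$, define

$$C=\{(z,t)\mid t\ge\sigma g(z)\},\qquad f(z,t)=\big((\gamma B-I)z+\gamma b,\ 1/\sigma\big). \tag{15}$$

The mapping $f$ does not depend on the signs, and $\|Df\|\le2$. We will rescale (15) at the end.

*Regularity.* At a boundary point of $C$, the normal cone consists of the vectors $\nu(\nabla g(z),-1/\sigma)$ with $\nu\ge0$. Let $\|(r,r')\|\le R$. Since $R<1/\sigma$, the inclusion $(r,r')\in f(x)+N_C(x)$ forces $x$ to lie on the boundary, with $\nu=1-\sigma r'>0$. The inclusion is thus equivalent to

$$t=\sigma g(z),\qquad \gamma\Psi(z)=r+\sigma r'\nabla g(z). \tag{16}$$

The mapping $z\mapsto\Psi^{-1}\big((r+\sigma r'\nabla g(z))/\gamma\big)$ is a contraction with constant $2\sigma R\lambda_1=1/6$. Hence (16) has exactly one solution. Since $\Psi(0)=b$ and $\|b\|=2$, this solution satisfies $\|z\|\le3\lambda_1R+\|z\|/6$. It therefore lies in $\mathbb B_{6\lambda_1R}(0)$, on which

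$$\sigma\|\nabla g\|\le1. \tag{17}$$

For the differences between two right sides and between their solutions, (16) and (17) give

$$\|\Delta z\|\le\lambda_1(\|\Delta r\|+|\Delta r'|)+\tfrac16\|\Delta z\|,\qquad |\Delta t|\le\|\Delta z\|.$$

Thus $(f+N_C)^{-1}$ is single-valued and Lipschitz continuous on $\mathbb B_R(0)$ with constant $3\lambda_1$.

*A step solves the search problem.* We have $d(0,f(0)+N_C(0))=2\gamma$. In particular, the solution of (1) has norm at most $6\lambda_0$. If $x=(z,t)$ satisfies (13), then (16) holds for some $(r,r')$ of norm at most $\gamma/2$. By (17),

$$\gamma\|\Psi(z)\|\le\|r\|+|r'|\le\gamma.$$

Lemma 2.5(iii) shows that the $u$-component of $z$ belongs to $Z_1$.

*One query determines a projection.* Fix a point $(z,t)$. Let $\hat z$ be the $z$-component of its projection onto $C$. Let $z^\circ$ be the $z$-component of its projection onto the known paraboloid obtained from (15) by putting $\psi=0$. We claim that

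$$\|\hat z-z^\circ\|<\delta. \tag{18}$$

The optimality conditions for the two projections are

$$z-\hat z=\nu\nabla g(\hat z),\qquad \nu=\sigma\max\{0,\ \sigma g(\hat z)-t\},$$

$$z-z^\circ=\nu^\circ z^\circ,\qquad \nu^\circ=\sigma\max\{0,\ \tfrac\sigma2\|z^\circ\|^2-t\}.$$

Put $\tilde z=z/(1+\nu)$. By (14),

$$\|\hat z-\tilde z\|\le\mu,\qquad \big|g(\hat z)-\tfrac12\|\tilde z\|^2\big|\le\mu(\|\tilde z\|+2). \tag{19}$$

If $\nu>\nu^\circ$, then $\frac12\|\tilde z\|^2\le\frac12\|z^\circ\|^2<g(\hat z)$. If $\nu<\nu^\circ$, both inequalities are reversed. If $\nu=\nu^\circ$, then $\tilde z=z^\circ$. In every case,

$$\big|\|z^\circ\|^2-\|\tilde z\|^2\big|\le2\mu(\|\tilde z\|+2).$$

The points $z^\circ$ and $\tilde z$ lie on the same ray from $0$. With $e=\|z^\circ-\tilde z\|$ and $s=\|z^\circ\|+\|\tilde z\|\ge e$, we obtain $(e-2\mu)s\le4\mu$, and hence $e\le2\mu+2\sqrt\mu$. Together with (19), this gives

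$$\|\hat z-z^\circ\|\le3\mu+2\sqrt\mu<\delta,$$

which is (18).

It follows that $P_C(z,t)$ is the point nearest to $(z,t)$ in $C\cap(\mathbb B_\delta(z^\circ)\times\mathbb R)$. By Lemma 2.5(iv), one query, at the $u$-component of $z^\circ$, determines that set.

*Conclusion.* Fix the seed of an algorithm with $T$ projections. Simulate each projection by one query, and make a last query at the $u$-component of the output. By Theorem 2.3, the output satisfies (13) with probability at most $(T+1)(3/\ell)^m$ over the signs. Averaging over the seed, we find a choice of signs for which the same bound holds over the seed.

Finally, replace $C$ by $R^{-1}C$ and $f$ by $x\mapsto R^{-1}f(Rx)$. This preserves $Df$, the Lipschitz constant of the inverse, and assertion (b). The new pair is regular with constant $3\lambda_1$, and its solution has norm at most $6\lambda_0/R\le\varepsilon$. Since $3\lambda_1$ is moderate and $\log\Lambda=O(\ell\log n)$, assertion (a) follows. $\square$

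**Corollary 3.2.** *Let $n\ge7$ and $\lambda\ge n^{cn}$. Suppose that an algorithm with $T$ projections produces a step (2) from $0$ with forcing term $1/4$, with probability at least $1/2$, whenever $f$ is affine, $\|Df\|\le2$, and $(f,C)$ is regular with constant $\lambda$. Then $T$ is at least the number in (3). In particular:*

*(i) for $\lambda=n^{6cn}$, one has $T\ge2^{\lfloor(n-4)/3\rfloor-1}-1$;*

*(ii) for fixed $n$ and $\lambda\to\infty$, one has $T=\Omega\big((\log\lambda)^{\lfloor(n-4)/3\rfloor}\big)$.*

**Proof.** Apply Theorem 3.1 with $\ell=\lfloor\log\lambda/(cn\log n)\rfloor$. $\square$

We turn to a stronger form of regularity that does give a polynomial bound. It is enough to treat affine $f$, since (2) involves only the linearization.

**Theorem 3.3 (upper bound under a convex regularity condition).** *Let $f$ be affine with $Df=A$, and put $L=1+\|A-I\|$. Suppose the algorithm is given a compact convex set $\mathcal D$ of matrices of norm at most $1$, and a number $\lambda$, such that*

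$$P_C(z)-P_C(z')\in\mathcal D(z-z')\ \ \text{for all } z,z',\qquad \|(I+(A-I)D)^{-1}\|\le\lambda\ \ \text{for all } D\in\mathcal D. \tag{20}$$

*Then a step from any point $x_0$, with any forcing term $\eta\in(0,1)$, can be found deterministically with at most*

$$2+n(n+1)\log\big(1+4\lambda^2L^3/\eta\big)$$

*projections.*

**Proof.** Consider the normal map $Q(z)=f(P_C(z))+z-P_C(z)$. One projection evaluates it, and $Q(z)\in(f+N_C)(P_C(z))$. It is therefore enough to find $z$ with

$$\|Q(z)\|\le\varepsilon:=\eta\|\varphi(x_0)\|.$$

The first projection evaluates $\varphi(x_0)$. If this is zero we return $x_0$, so assume that $\varepsilon>0$.

Let $\mathcal A=I+(A-I)\mathcal D$. This set is compact and convex, its members have norm at most $L$, and $Q(z)-Q(z')\in\mathcal A(z-z')$. Thus $Q$ is injective with closed range. By invariance of domain it is onto, and so has a zero $\bar z$. For $z_0=x_0-f(x_0)$ we have $Q(z_0)=(I-A)\varphi(x_0)$, whence

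$$\|z_0-\bar z\|\le R:=\lambda L\|\varphi(x_0)\|.$$

Define

$$K(z,y)=\Big\{r\ \Big|\ d(r,\mathcal A(z-y))<\frac{\|z-y\|}{2\lambda}\Big\}.$$

These sets are convex and exclude $0$, and the relation $r\in K(z,y)$ is open in $(r,z,y)$.

We claim that for every bounded measurable set $S$ of positive volume there is a point $z$ such that

$$\operatorname{vol}\{y\in S\mid r\in K(z,y)\}\le\frac n{n+1}\operatorname{vol}S\quad\text{for all } r. \tag{21}$$

Suppose not. For each $r$, let $O_r$ be the set of $z$ at which the inequality fails. By Fatou's lemma these sets are open, and they cover $\mathbb R^n$. A partition of unity gives a continuous mapping $q$ with $q(z)\in\operatorname{conv}\{r\mid z\in O_r\}$.

By Carathéodory's theorem, $q(z)$ is a convex combination of $n+1$ such vectors $r$. The corresponding subsets of $S$ have a common point $y$, since each omits less than the fraction $1/(n+1)$ of $S$. Hence $q(z)\in K(z,y)$, and $q$ has no zero. On the other hand, for fixed $A_0\in\mathcal A$ and $t\in[0,1]$, convexity of $\mathcal A$ gives

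$$\|tq(z)+(1-t)A_0z\|\ge\frac{\|z-y\|}{2\lambda}-L\|y\|,$$

which is positive for large $\|z\|$. So $q$ has degree $\pm1$ on a large ball and must have a zero. This contradiction proves the claim.

Put $\alpha=\varepsilon/(4\lambda L^2)$ and start with $S=\mathbb B_{R+\alpha}(z_0)$. Choose $z$ as in (21) and evaluate $Q(z)$. Stop if $\|Q(z)\|\le\varepsilon$. Otherwise replace $S$ by $\{y\in S\mid Q(z)\in K(z,y)\}$ and repeat.

No point $y\in\mathbb B_\alpha(\bar z)$ is ever removed. Indeed, $\|Q(z)\|>\varepsilon$ implies $\|z-\bar z\|>\varepsilon/L$. Since $\lambda L\ge1$, we get $\|z-y\|>3\varepsilon/(4L)$, and therefore

$$d(Q(z),\mathcal A(z-y))\le L\alpha=\frac{\varepsilon}{4\lambda L}<\frac{\|z-y\|}{2\lambda}.$$

By comparison of volumes, the number of unsuccessful evaluations is at most $n(n+1)\log(1+R/\alpha)$. As $R/\alpha=4\lambda^2L^3/\eta$, the proof is complete. $\square$

Theorem 3.3 bounds only the number of projections. It gives no efficient way to compute the points in (21).

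## 4 Applications

Consider first the quadratically convergent rule of [5], whose tolerance in (2) is $\eta_k\|\varphi(x_k)\|^2$, applied to the sets of Theorem 3.1. There $\varphi$ has Lipschitz constant $4$, so $\|\varphi(0)\|\le4\varepsilon$. If $\varepsilon\le1/(16\eta_0)$, the first step from $0$ must satisfy (13), and the lower bound applies to it.

Larger forcing terms in (2) do not avoid the cost. Suppose that $\eta_k\le\eta<1$. For affine $f$, (2) and (4) show that (13) holds after $\lceil\log4/\log(1/\eta)\rceil$ steps. These steps together are subject to the bound in Theorem 3.1. The exact Newton method solves each of the same problems in one step.

The lower bound also covers inner solvers that use more than projections. By Lemma 2.5(iv), one query determines the value and all derivatives of $g$ at any chosen point. Since (18) is strict, one query also determines $P_C$ on a neighborhood of any chosen point. Theorem 3.1 therefore remains true if each of the $T$ calls may return either kind of information. This includes semismooth Newton methods using generalized Jacobians of $P_C$, and methods that evaluate the constraint in (15), or its logarithmic barrier, with their derivatives.

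Next, replace the normal cone in (1) by the subdifferential of a convex function. With $g$ as above and $f_0(z)=(\gamma B-I)z+\gamma b$, we have $f_0+\partial g=\gamma\Psi$. This mapping has a single-valued inverse on all of $\mathbb R^{3m+3}$, with a moderate Lipschitz constant. By (14), the proximal point $(I+\nu\partial g)^{-1}(z)$ lies within $\mu<\delta$ of $z/(1+\nu)$ for every $\nu>0$, so one query determines it. Halving the residual at $0$ means achieving $\|\Psi(z)\|\le1$. Hence, for some choice of signs, an algorithm with $T$ proximal evaluations does so with probability at most $(T+1)(3/\ell)^m$, whatever step sizes it uses.

As an application of the upper bound, let $C=C_1\times\dots\times C_N$, as in a Nash equilibrium problem. The blocks are known, but the closed convex factors are not. Suppose that $A$ has the block P-property, see [7], with a known constant $\kappa>0$:

$$\max_i\langle u_i,(Au)_i\rangle\ge\kappa\|u\|^2\quad\text{for all } u.$$

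For $N=1$ this is strong monotonicity, but for $N>1$ it does not imply monotonicity. Let $\mathcal D$ consist of the symmetric block-diagonal matrices with eigenvalues in $[0,1]$.

If $h_i$ is an increment in block $i$ and $u_i\ne0$ is the corresponding increment of $P_{C_i}$, then $\langle u_i,h_i\rangle\ge\|u_i\|^2$. The blocks $D_i=u_iu_i^{\mathsf T}/\langle u_i,h_i\rangle$, with $D_i=0$ when $u_i=0$, verify the first condition in (20).

For the second, let $D\in\mathcal D$, $u=Dh$ and $r=Au+h-u$. Since $\langle u_i,h_i-u_i\rangle\ge0$ for every $i$, we have $\kappa\|u\|^2\le\|u\|\,\|r\|$. Hence $\|h\|\le(1+L/\kappa)\|r\|$. Theorem 3.3 applies with $\lambda=1+L/\kappa$, and a step needs only $O(n^2\log(2\lambda L/\eta))$ projections.

Several questions remain. We have no upper bound matching Corollary 3.2(ii), and we do not know whether a power of $\log\lambda$ suffices in each fixed dimension. The sets in Theorem 3.1 depend on $\varepsilon$, so the theorem does not describe the eventual cost of the steps along a Newton sequence for one fixed problem. Finally, these sets are not polyhedral. Whether a similar lower bound holds for polyhedra with exponentially many facets is not decided here.
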